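# TREEWIDTH OF THE ORDERING CONE AND GENERALIZED VECTOR QUASI-VARIATIONAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how many operators are needed to certify some solution of a generalized vector quasi-variational inequality. The domain is compact and convex, of any dimension, the operator is upper semicontinuous with compact convex values, and the ordering cone in $\mathbb R^m$ is fixed. Suppose that at each point the operators satisfying the diagonal condition of Kum and Kim form a nonempty connected set. For a polyhedral cone whose facet graph has treewidth $w$, we prove that the number needed in the worst case lies between $\lfloor w/2\rfloor+1$ and $w+1$. Over cones with $N$ facets, its maximum is $2$ for $m=3$, of order $\sqrt N$ for $m=4$, and of order $N$ for $m\ge5$. Under higher connectivity assumptions we find the exact worst case over all cones in $\mathbb R^m$. It is always $1$, $2$ or $\infty$.

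2020 Mathematics Subject Classification: 47J20, 49J40, 05C83.

Key words and phrases: generalized vector quasi-variational inequality, strong solution, treewidth, bramble.

## 1. Introduction and preliminaries

Let $C\ne\mathbb R^m$ be a convex cone in $\mathbb R^m$ with nonempty interior. Only $\operatorname{int}C$ will matter, so we take $C$ closed. Throughout, the data $X,T,g,A$ satisfy the following assumptions.

**(H)** $X$ is a nonempty compact convex subset of a real Hausdorff topological vector space $E$. The multifunction $T:X\to2^{L(E,\mathbb R^m)}$ has nonempty compact convex values and is upper semicontinuous for the topology of compact convergence. The function $g:X\to X$ is continuous. The multifunction $A:X\to2^X$ has nonempty convex values, each $A^{-1}(y)$ is open, and $cl\,A$ is upper semicontinuous.

The generalized vector quasi-variational inequality is the problem

$$\text{(GVQVI)}\quad\text{Find }\hat x\in cl\,A(\hat x)\text{ with }\langle T(\hat x),y-g(\hat x)\rangle\not\subseteq-\operatorname{int}C\ \text{ for all }y\in A(\hat x).$$

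We say that a solution $\hat x$ has *order $k$* if there are $t_1,\dots,t_k\in T(\hat x)$, not necessarily distinct, such that for each $y\in A(\hat x)$,

$$\langle t_i,y-g(\hat x)\rangle\notin-\operatorname{int}C\quad\text{for some }i.$$

The solutions of order $1$ are the *strong solutions*.

Answering a question of Kim and Tan [8], Kum and Kim [12, Theorem 1] proved that (GVQVI) has a solution if all the sets

$$G(x):=\{t\in T(x):\langle t,x-g(x)\rangle\notin-\operatorname{int}C\}$$

are nonempty. This is their diagonal condition (2.1). For $m=1$ they obtained a strong solution [12, Theorem 4]. In that case $G(x)$ is convex. For $m\ge2$ it is the complement of a convex set in $T(x)$, and it may be disconnected or have holes. This suggests a question:

*If the sets $G(x)$ are connected, or more highly connected, which property of the cone decides the order of solution that can be guaranteed?*

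We use Čech cohomology with rational coefficients. A compact space $K$ is called *acyclic below $r$* if $K\neq\emptyset$ and $\tilde H^j(K)=0$ for $j<r$. For $r\ge0$, consider the condition

**(D$_r$)** $G(x)$ is acyclic below $r$ for each $x\in X$.

Thus (D$_0$) is the diagonal condition of [12], and (D$_1$) adds that each $G(x)$ is connected. Let $\omega_r(C)$ be the least $k$ such that every problem satisfying (H) and (D$_r$) has a solution of order $k$. Put $\omega_r(C)=\infty$ if there is no such $k$. Clearly $\omega_{r+1}(C)\le\omega_r(C)$.

The aim of this paper is to estimate these numbers. For a polyhedral cone, $\omega_0(C)$ is simply the number of facets. Our main result, Theorem 3, shows that $\omega_1(C)$ is governed, up to a factor of two, by the treewidth of the graph of adjacent facets. Theorem 4 shows that the supremum of $\omega_r(C)$ over all cones in $\mathbb R^m$ is $1$ for $r\ge m-1$, is $2$ for $r=m-2$, and is infinite for $r\le m-3$. No monotonicity is assumed, and the bounds do not involve $\dim X$.

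Some comments on earlier work are in order. Strong solutions have been obtained under further hypotheses, often of monotone type, in [4, 5, 7] and [12, Theorem 3]. Scalarization by the dual cone is standard; see [10]. For acyclic $G(x)$, our existence proof reduces to the method of Eilenberg and Montgomery [6]. That connectedness can lower a Carathéodory number goes back to Fenchel (see Bárány and Karasev [1]), but in his theorem the bound is the dimension of the space. Our lower bound for $\omega_1$ uses pairwise intersecting families of connected subgraphs, whose relation to treewidth is known [11, 13]. We know of no earlier connection between treewidth and variational inequalities.

We now fix some terminology. Choose $c\in\operatorname{int}C$ and put

$$B:=\{\xi\in\mathbb R^m:\xi\cdot c=1,\ \xi\cdot v\ge0\text{ for all }v\in C\}.$$

This is a nonempty compact convex set of dimension at most $m-1$, and

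$$v\in-\operatorname{int}C\iff\xi\cdot v<0\ \text{ for all }\xi\in B.\tag{1.1}$$

Every nonempty compact convex subset of the hyperplane $\xi\cdot c=1$ arises from a cone in this way. If $C$ is polyhedral, then $B$ is a polytope whose vertices correspond to the facets of $C$. The graph of $B$ is the *facet graph* of $C$: two facets are adjacent when they meet in a face of dimension $m-2$.

The *treewidth* of a finite graph is the least $w$ for which there are a finite tree $Z$ and nonempty subtrees $Z_j$, one for each vertex $j$, with two properties. First, $Z_i\cap Z_j\ne\emptyset$ whenever $i$ and $j$ are adjacent. Second, each point of $Z$ lies in at most $w+1$ of the subtrees. We regard trees as compact polyhedra. The following is the duality theorem of Seymour and Thomas [14].

LEMMA 1. *A graph of treewidth $w$ has a family of nonempty connected vertex sets, called a bramble, such that any two members meet or are joined by an edge, and every set of at most $w$ vertices is disjoint from some member.*

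For $x,y\in X$ and $\xi\in B$, define

$$h(x,y,\xi):=\max_{t\in T(x)}\xi\cdot\langle t,y-g(x)\rangle,\qquad M(x):=\{\xi\in B:h(x,x,\xi)\ge0\}.$$

Since $X-X$ is compact, evaluation is jointly continuous on $L(E,\mathbb R^m)\times(X-X)$. Hence $h$ is upper semicontinuous and $M$ has a closed graph.

We shall use the Vietoris–Begle theorem [3]: a continuous surjection of compact Hausdorff spaces with acyclic fibres induces an isomorphism in cohomology.

LEMMA 2. *$G(x)$ is acyclic below $r$ if and only if $M(x)$ is.*

PROOF. Consider the compact set $\{(t,\xi)\in T(x)\times B:\xi\cdot\langle t,x-g(x)\rangle\ge0\}$. By (1.1), its two projections have images $G(x)$ and $M(x)$. Both have convex fibres, so the Vietoris–Begle theorem applies to both. □

LEMMA 3. *Let $r\ge1$, let $Y$ be a polytope, and let $q:\Gamma'\to\Gamma$ and $p:\Gamma\to Y$ be continuous maps of compact Hausdorff spaces. Suppose that for each $x\in Y$,*

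1. *$H^j(p^{-1}(x))=0$ for $j\ge r$;*
2. *$(pq)^{-1}(x)$ is acyclic below $r$.*

*Then for every continuous $f:\Gamma\to Y$ there is $\gamma\in\Gamma$ with $f(\gamma)=p(\gamma)$.*

PROOF. We may assume that $Y$ is a Euclidean ball of dimension $n\ge1$. Write $\Gamma_0=p^{-1}(\partial Y)$. We first show that

$$p^*:H^n(Y,\partial Y)\to H^n(\Gamma,\Gamma_0)$$

is nonzero. Let $E_j$ and $E'_j$ be the Leray spectral sequences of $p$ and $pq$ over $\operatorname{int}Y$, with compact supports [3, Chapter IV]. Thus $E_2^{a,b}=H^a_c(\operatorname{int}Y;R^bp_*\mathbb Q)$, and the stalks of $R^bp_*\mathbb Q$ are the groups $H^b(p^{-1}(x))$. The map $p^*$ is the composite

$$H^n(Y,\partial Y)\to E_2^{n,0}\to E_\infty^{n,0}\subset H^n(\Gamma,\Gamma_0).$$

The differential $d_j$ into row $0$ starts in row $j-1$. Hence (1) gives $E_{r+1}^{n,0}=E_\infty^{n,0}$, and (2) gives

$$E'^{\,n,0}_{r+1}=E'^{\,n,0}_2=H^n(Y,\partial Y)=\mathbb Q.$$

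By naturality, the composite $H^n(Y,\partial Y)\to E_{r+1}^{n,0}\to E'^{\,n,0}_{r+1}$ is the identity. Therefore $p^*\neq0$.

Suppose that $f(\gamma)\ne p(\gamma)$ for all $\gamma$. Let $\rho(\gamma)$ be the point where the ray from $f(\gamma)$ through $p(\gamma)$ leaves $Y$. Then $\rho:\Gamma\to\partial Y$ is continuous and equals $p$ on $\Gamma_0$. The linear homotopy from $p$ to $\rho$ gives $p^*=0$, a contradiction. □

## 2. Main results

Our first theorem produces a solution of order $k$ by sweeping $B$ with small sets of multipliers. For $\Sigma\subset Z\times B$, write $\Sigma_z=\{\xi:(z,\xi)\in\Sigma\}$ and $\Sigma^\xi=\{z:(z,\xi)\in\Sigma\}$.

THEOREM 1. *Assume* (H). *Let $Z$ be a compact subset of a Euclidean space. Let $\Sigma\subset Z\times B$ be a closed set such that each $\Sigma_z$ lies in the convex hull of $k$ points of $B$. Put*

$$Z(x):=\{z\in Z:\Sigma_z\cap M(x)\ne\emptyset\}.$$

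*Then* (GVQVI) *has a solution of order $k$ in each of the following cases:*

(a) *every $Z(x)$ is nonempty and contractible;*

(b) *$Z\subset\mathbb R^r$ with $r\ge1$, every $\Sigma^\xi$ is nonempty and convex, and* (D$_r$) *holds.*

PROOF. The set $\Gamma:=\{(x,z):z\in Z(x)\}$ is compact. Define

$$P(x,z):=\{y\in X:h(x,y,\xi)<0\text{ for all }\xi\in\Sigma_z\}.$$

This set is convex, and $x\notin P(x,z)$ whenever $(x,z)\in\Gamma$. For fixed $y$, the set of pairs $(x,z)$ with $y\notin P(x,z)$ is the projection of a closed subset of $X\times Z\times B$. Hence $P^{-1}(y)$ is open. Also $X_0:=\{x:x\in cl\,A(x)\}$ is closed, since $cl\,A$ has a closed graph.

Suppose that there is no solution of order $k$. We claim that

$$A(x)\cap P(x,z)\ne\emptyset\quad\text{for all }(x,z)\in\Gamma\text{ with }x\in X_0.\tag{2.1}$$

Let $\Sigma_z\subset co\{\xi_1,\dots,\xi_k\}$ with $\xi_i\in B$. Let $\Omega$ be the convex hull of the $k$ sets of functionals $\{\xi_i\cdot t:t\in T(x)\}$. These sets are convex and pointwise compact, so $\Omega$ is too. If (2.1) fails, then

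$$\max_{\varphi\in\Omega}\varphi(y-g(x))\ge0\quad\text{for all }y\in A(x).$$

As in [12, Theorem 4], Kneser's minimax theorem [9] gives one $\varphi\in\Omega$ with $\varphi(y-g(x))\ge0$ for all $y\in A(x)$. Since $T(x)$ is convex, $\varphi=\sum_i\lambda_i\,\xi_i\cdot t_i$ with $t_i\in T(x)$, $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. For each $y\in A(x)$, some $\xi_i\cdot\langle t_i,y-g(x)\rangle$ is therefore nonnegative. By (1.1), $x$ is a solution of order $k$. This contradiction proves (2.1).

It follows that the open sets

$$O_y:=\{(x,z)\in\Gamma:\ y\in A(x),\text{ and }x\notin X_0\text{ or }y\in P(x,z)\},\qquad y\in X,$$

cover $\Gamma$. Choose a finite subcover $O_{y_1},\dots,O_{y_l}$ and a subordinate partition of unity $\psi_1,\dots,\psi_l$. Put $Y=co\{y_1,\dots,y_l\}$ and $f=\sum_i\psi_iy_i$. By convexity, $f(x,z)\in A(x)$ always, and $f(x,z)\in P(x,z)$ when $x\in X_0$.

We apply Lemma 3 to the projection $p$ of $\Gamma_Y:=\Gamma\cap(Y\times Z)$ to $Y$. In case (a), take $r=1$ and let $q$ be the identity. In case (b), take

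$$\Gamma'=\{(x,z,\xi)\in Y\times\Sigma:\xi\in M(x)\},\qquad q(x,z,\xi)=(x,z).$$

Condition (1) holds because a compact subset of $\mathbb R^r$ has no cohomology in degrees $\ge r$. The fibre of $\Gamma'$ over $x$ maps onto $M(x)$ with convex fibres $\Sigma^\xi$. So (2) follows from Lemma 2 and the Vietoris–Begle theorem.

In both cases we obtain $(x,z)\in\Gamma$ with $f(x,z)=x$. Then $x\in A(x)$, so $x\in X_0$, and hence $x\in P(x,z)$. This is a contradiction. □

For lower bounds, call a nonempty set $K\subset B$ *realizable* if there is a compact set $S\subset-C$ with

$$K=\{\xi\in B:\xi\cdot v=0\text{ for some }v\in S\}.$$

Affine functions on the hyperplane $\xi\cdot c=1$ are restrictions of linear ones. Hence, when $B$ is a polytope, every nonempty union of faces is realizable.

THEOREM 2. *Let $(K_a)_{a\in I}$ be a nonempty finite family of realizable subsets of $B$. Suppose that the union of each nonempty subfamily is acyclic below $r$, and that every set of at most $k$ points of $B$ is disjoint from some $K_a$. Then $\omega_r(C)>k$.*

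PROOF. Let $S_a\subset-C$ realize $K_a$. Let $\Delta\subset\mathbb R^I$ be the standard simplex, with vertices $e_a$. Put

$$E=\mathbb R^I\times\mathbb R,\qquad X=\Delta\times[0,1],\qquad g(x,s)=(x,0),\qquad A(x,s)=\Delta\times\{1\}.$$

For $a\in I$ and $v\in S_a$, define the operator $t_{a,v}(y,u)=y_ac+uv$. Let $\sigma(x)=\{a:x_a=\max_bx_b\}$ and

$$T(x,s):=co\{t_{a,v}:a\in\sigma(x),\ v\in S_a\}.$$

We have $\sigma(x')\subset\sigma(x)$ for $x'$ near $x$, so (H) holds. Moreover,

$$\langle t_{a,v},(x,s)-g(x,s)\rangle=sv,$$

and $\xi\cdot v\le0$ for $\xi\in B$. Thus $M(x,0)=B$, and $M(x,s)=\bigcup_{a\in\sigma(x)}K_a$ for $s>0$. By Lemma 2, (D$_r$) holds.

Any solution has the form $(x,1)$. Fix such a point and $t_1,\dots,t_k\in T(x,1)$. Write

$$t_i=\sum_l\lambda_{il}\,t_{a_{il},v_{il}},\qquad v_i:=\sum_l\lambda_{il}v_{il}\in-C,$$

where $\lambda_{il}>0$, $\sum_l\lambda_{il}=1$ and $a_{il}\in\sigma(x)$. Let $J$ be the set of indices $i$ with $v_i\notin-\operatorname{int}C$. For $i\in J$, choose $\xi_i\in B$ with $\xi_i\cdot v_i\ge0$. Then $\xi_i\cdot v_{il}=0$ for all $l$, so $\xi_i\in K_{a_{il}}$ for all $l$.

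Choose $b\in I$ such that $K_b$ contains none of the points $\xi_i$, $i\in J$. Then $b\ne a_{il}$ for all $i\in J$ and all $l$. For $0<\varepsilon<1$, put

$$y_\varepsilon=(x+\varepsilon(e_b-x),1)\in A(x,1).$$

For $i\in J$ we obtain

$$\langle t_i,y_\varepsilon-g(x,1)\rangle=v_i-\varepsilon\Big(\max_ax_a\Big)c\in-\operatorname{int}C.$$

For $i\notin J$, the vector $\langle t_i,y_\varepsilon-g(x,1)\rangle$ tends to $v_i\in-\operatorname{int}C$ as $\varepsilon\to0$. So for small $\varepsilon$ all $k$ vectors lie in $-\operatorname{int}C$. Hence there is no solution of order $k$. □

REMARK 1. Suppose that $B$ is a polytope and each $K_a$ is a union of faces. Then it suffices to test the last hypothesis of Theorem 2 on sets of vertices. Indeed, if $\xi\in K_a$, then $K_a$ contains every vertex of the smallest face containing $\xi$.

We now come to the main result.

THEOREM 3. *Let $C$ be a polyhedral cone with $N$ facets, and let $w$ be the treewidth of its facet graph. Then*

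$$\left\lfloor\frac w2\right\rfloor+1\ \le\ \omega_1(C)\ \le\ w+1.\tag{2.2}$$

*Moreover, $\omega_0(C)=N$, and $\omega_r(C)\le N-r$ for $0\le r\le N-1$.*

PROOF. Let $H$ be the graph of $B$, with vertices $\xi_1,\dots,\xi_N$.

*The upper bound in* (2.2). Assume (H) and (D$_1$). For $x\in X$, put

$$G_j(x)=\{t\in T(x):\xi_j\cdot\langle t,x-g(x)\rangle\ge0\},$$

and let $J(x)=\{j:G_j(x)\ne\emptyset\}=\{j:\xi_j\in M(x)\}$. We first show that $J(x)$ induces a nonempty connected subgraph of $H$.

By (1.1), the nonempty connected set $G(x)$ is the union of the closed sets $G_j(x)$, $j\in J(x)$. So any two indices in $J(x)$ are linked by a chain in which consecutive sets $G_j(x)$ meet. Let $t\in G_i(x)\cap G_j(x)$, and consider the linear function

$$\ell(\xi)=\xi\cdot\langle t,x-g(x)\rangle.$$

From any vertex of a polytope, an edge path along which $\ell$ increases leads to the face where $\ell$ is maximal. The graph of that face is connected [15]. Thus $\xi_i$ and $\xi_j$ are joined by an edge path on which $\ell\ge0$. All vertices of this path have their indices in $J(x)$, which proves the assertion.

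Take a tree $Z$ and subtrees $Z_j$ as in the definition of treewidth, and set

$$\Sigma=\bigcup_jZ_j\times\{\xi_j\}.$$

Each $\Sigma_z$ has at most $w+1$ points, and $Z(x)=\bigcup_{j\in J(x)}Z_j$. Subtrees belonging to adjacent vertices meet, so $Z(x)$ is a nonempty subtree. Theorem 1(a) gives a solution of order $w+1$.

*The lower bound in* (2.2). Put $k=\lfloor w/2\rfloor$ and take a bramble as in Lemma 1. Let $U$ be a set of at most $k$ vertices. The members of the bramble that avoid $U$ are connected, and any two of them meet or are joined by an edge. Hence they all lie in one component of $H-U$. Let $K_U\subset B$ be the union of the vertices and edges of this component.

If $U$ and $U'$ are two such sets, then $|U\cup U'|\le w$. Some member of the bramble avoids $U\cup U'$, and it lies in $K_U\cap K_{U'}$. Thus the sets $K_U$ are realizable, connected and pairwise intersecting, so every nonempty union of them is connected. Since $K_U\cap U=\emptyset$, Theorem 2 and Remark 1 give $\omega_1(C)>k$.

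*The remaining assertions.* Theorem 1(a), with $Z$ a point and $\Sigma=Z\times B$, gives $\omega_0(C)\le N$. Theorem 2, applied to the sets $\{\xi_j\}$, gives $\omega_0(C)>N-1$.

Let $1\le r\le N-1$. Let $Z$ be the standard $r$-simplex, put $\zeta(z)=\sum_{i=1}^{r+1}z_i\xi_i$, and define the closed set $\Sigma$ by

$$\Sigma_z=co\{\zeta(z),\xi_{r+2},\dots,\xi_N\}.$$

To describe $\Sigma^\xi$, consider the nonempty convex set of probability vectors $\lambda$ with $\xi=\sum_j\lambda_j\xi_j$. If one of them has $\lambda_1=\dots=\lambda_{r+1}=0$, then $\Sigma^\xi=Z$. Otherwise $\Sigma^\xi$ is the image of this set under

$$\lambda\mapsto\frac{(\lambda_1,\dots,\lambda_{r+1})}{\lambda_1+\dots+\lambda_{r+1}},$$

a map that sends segments onto segments. In either case $\Sigma^\xi$ is nonempty and convex. Theorem 1(b) gives $\omega_r(C)\le N-r$. □

COROLLARY 1. *For $0\le r\le m-1$, the Pareto cone satisfies*

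$$\left\lceil\frac m{r+1}\right\rceil\le\omega_r(\mathbb R^m_+)\le m-r.$$

PROOF. Here $B$ is a simplex with $m$ vertices, and the upper bound is part of Theorem 3. Put $k=\lfloor(m-1)/(r+1)\rfloor$, so that $k+1=\lceil m/(r+1)\rceil$. For each set $U$ of $k$ vertices, let $K_U$ be the face spanned by the other vertices.

Any $r+1$ of these faces share a vertex, and every nonempty intersection of them is a simplex. So the nerve of a nonempty subfamily has the same $r$-skeleton as a full simplex. By the nerve theorem, the union of the subfamily is acyclic below $r$. Now apply Theorem 2 and Remark 1. □

Next we allow arbitrary cones. For $m\ge2$, let $L_m=\{(v_0,v')\in\mathbb R\times\mathbb R^{m-1}:v_0\ge|v'|\}$ be the Lorentz cone.

THEOREM 4. *For every convex cone $C\ne\mathbb R^m$ with nonempty interior, $\omega_{m-1}(C)=1$, and $\omega_{m-2}(C)\le2$ if $m\ge2$. These results are best possible, since*

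$$\omega_r(L_m)=\begin{cases}1,&r\ge m-1,\\ 2,&r=m-2,\\ \infty,&0\le r\le m-3.\end{cases}$$

PROOF. Identify the hyperplane $\xi\cdot c=1$ with $\mathbb R^{m-1}$. If $m\le2$, then $B$ has at most $m$ vertices, so $\omega_0(C)\le m$ by Theorem 3. It remains to prove the upper bounds when the index $r$ is positive.

For $r=m-1$, apply Theorem 1(b) with $Z=B$ and $\Sigma_z=\{z\}$. For $r=m-2$, let $\pi:\mathbb R^{m-1}\to\mathbb R^{m-2}$ be a coordinate projection. Take $Z=\pi(B)$ and $\Sigma_z=B\cap\pi^{-1}(z)$. Each $\Sigma_z$ is a segment or a point, and each $\Sigma^\xi$ is a point. Theorem 1(b) gives a solution of order $2$.

Now let $C=L_m$, $c=(1,0)$ and $d=m-2$. Then $B=\{(1,\eta):|\eta|\le1\}$, and we identify its relative boundary with the sphere $S^d$. For $|u|=1$, the vector $(-1,u)$ belongs to $-L_m$, and $(1,\eta)\cdot(-1,u)$ vanishes on $B$ only at $\eta=u$. Hence every nonempty compact subset of $S^d$ is realizable.

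Carry the $m$ facets of an $(m-1)$-simplex onto $S^d$ by a homeomorphism of its boundary. They have no common point, and each nonempty union of them is contractible or equal to $S^d$. By Theorem 2, $\omega_{m-2}(L_m)>1$.

Finally, let $m\ge3$ and $k\ge1$. Any $k$ points of $S^d$ lie in a finite union $O$ of pairwise disjoint open caps, each smaller than a hemisphere. Such a union is a proper subset of $S^d$. By compactness of $(S^d)^k$, there is a finite family $(O_a)_{a\in I}$ of these unions such that any $k$ points of $S^d$ lie in one $O_a$. Put $K_a=S^d\setminus O_a$. Then every set of at most $k$ points of $B$ is disjoint from some $K_a$.

For nonempty $\sigma\subset I$,

$$\bigcup_{a\in\sigma}K_a=S^d\setminus O_\sigma,\qquad O_\sigma:=\bigcap_{a\in\sigma}O_a.$$

If $O_\sigma$ is empty, this union is $S^d$. Otherwise $O_\sigma$ is a finite disjoint union of nonempty intersections of caps. Each of these is open and spherically convex inside a hemisphere, hence contractible. Alexander duality gives

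$$\tilde H^j(S^d\setminus O_\sigma)\cong\tilde H_{d-1-j}(O_\sigma)=0\quad\text{for }j<d-1.$$

In both cases the union is acyclic below $d-1=m-3$. By Theorem 2, $\omega_{m-3}(L_m)>k$. Since $k$ is arbitrary and $\omega_r$ is nonincreasing in $r$, the proof is complete. □

REMARK 2. For $m=1$, Theorem 4 recovers the compact case of [12, Theorem 4]. For $m=2$, it says that the diagonal condition gives a solution of order $2$, and that connectedness of the sets $G(x)$ gives a strong solution. The next example shows that connectedness cannot be omitted.

EXAMPLE 1. Let $C=\mathbb R^2_+$, $X=[-1,1]\times[0,1]$, $g(x,s)=(x,0)$ and $A(x,s)=[-1,1]\times\{1\}$. Define

$$t_+(y,u)=(y,\,y-u),\qquad t_-(y,u)=(-y-u,\,-y),$$

$$T(x,s)=\begin{cases}\{t_+\},&x>0,\\ co\{t_+,t_-\},&x=0,\\ \{t_-\},&x<0.\end{cases}$$

Then (H) and (D$_0$) hold, but $G(0,s)=\{t_+,t_-\}$ for $s>0$. The only solution is $(0,1)$, and it has order $2$. It is not strong: $t_+$ fails at $(-1,1)$, $t_-$ fails at $(1,1)$, and every other operator in $T(0,1)$ fails at $(0,1)$.

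Combining Theorems 3 and 4, we see how the effect of connectedness depends on the number of criteria.

COROLLARY 2. *For $N\ge m\ge3$, let $\mu_m(N)$ be the maximum of $\omega_1(C)$ over the polyhedral cones in $\mathbb R^m$ with $N$ facets. There is an absolute constant $\alpha$ such that*

$$\mu_3(N)=2,\qquad \tfrac12\sqrt N<\mu_4(N)\le\alpha\sqrt N,\qquad \tfrac12N\le\mu_m(N)\le N-1\quad(m\ge5).$$

PROOF. We use standard facts on treewidth [2] and on polytopes [15].

For $m=3$, the facet graph is a cycle, which has treewidth $2$. The lower bound follows from (2.2), and the upper bound from Theorem 4.

For $m=4$, the facet graph is planar, so its treewidth is $O(\sqrt N)$. Conversely, put $n=\lfloor\sqrt N\rfloor$. The $n\times n$ grid has treewidth $n$ and is contained in a maximal planar graph on $N$ vertices. That graph is $3$-connected, so by Steinitz's theorem it is the graph of a $3$-polytope. For the corresponding cone, (2.2) gives $\omega_1\ge(n+1)/2>\sqrt N/2$.

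For $m\ge5$, the cyclic $(m-1)$-polytope with $N$ vertices has a complete graph, of treewidth $N-1$. Thus (2.2) gives the lower bound. The upper bound is the last assertion of Theorem 3. □

EXAMPLE 2. Let $m\ge4$, and let $B$ be a stacked $(m-1)$-polytope with $N$ vertices. Its graph is built from a complete graph on $m$ vertices by repeatedly joining a new vertex to $m-1$ pairwise adjacent ones, so it has treewidth $m-1$. The corresponding cone satisfies $\omega_0(C)=N$ and $\omega_1(C)\le m$, however large $N$ is.

REMARK 3. We have not closed the factor of two in (2.2). In particular, Corollary 1 leaves open whether $\omega_1(\mathbb R^4_+)$ equals $2$ or $3$. Our results concern a fixed cone in a finite-dimensional space. The variable cones and infinite-dimensional range spaces allowed in [12] are not treated here.
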